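\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\SO}{\ensuremath{\mathsf{SO(3)}}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hl}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{\LARGE\bf Configuration Error Functions Are Necessary for\\ Inertia-Free PD Attitude Tracking on \SO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
An attitude controller that combines the gradient of a configuration error function with damping needs no knowledge of the inertia matrix. This paper proves a converse. Consider a PD law with a constant positive definite damping matrix, whose proportional term has an isolated zero at the commanded attitude and is smooth apart from a possible jump at $180^\circ$ errors. Its angular velocity error tends to zero for every rigid body and every uniformly rotating command if and only if the proportional term is a gradient on \SO. Otherwise, there are heavy, nearly spherical bodies and arbitrarily slow commands for which the closed loop has an exponentially stable tumbling motion. For shortest-path quaternion feedback with any positive definite gain matrix that has three distinct eigenvalues, some body tumbles stably even when the command is fixed. The necessity of a gradient extends, without the claim that the tumbling is stable, to smooth nonlinear controllers with a contracting internal state.
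\end{abstract}

\section{Introduction}

The inertia matrix of a spacecraft or an aerial vehicle is seldom known accurately, so attitude controllers that work for every inertia matrix are of particular value. The standard way to obtain one is to choose a configuration error function, apply its negative gradient as a torque, and add damping. The sum of the error function and the kinetic energy then decreases for any mass distribution~\cite{TakAri,Kod,WenKre,BulLew}.

Lee~\cite{Lee} emphasized that the performance of such a controller is determined by its error function. For the attitude error $Q\in\SO$, he proposed the function $2-\sqrt{1+\tr Q}$, whose gradient $e_R$ does not vanish as the error approaches $180^\circ$. He showed that $u=-k_Re_R-k_\Omega\Omega$ exponentially stabilizes a fixed attitude for every inertia matrix and all positive scalar gains.

This leaves open whether the error function is needed by the controller or only by the proof. The question is a practical one, since common modifications destroy the gradient structure. Scalar gains are replaced by matrices to tune the axes separately~\cite{MelKum,LopSlo}, and the proportional term may be limited axis by axis. Wie, Weiss and Arapostathis~\cite{WieWei} found a Lyapunov function for quaternion feedback with a gain matrix $K$ matched to the inertia matrix $J$, namely $K^{-1}=\alpha J+\beta I$. Such sufficient conditions do not tell us what happens for other gains.

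Converse results are known in two neighboring settings. In linear mechanics, a nonsymmetric stiffness matrix can cause flutter~\cite{KreMar}. This does not apply to the modifications above, whose linearizations are stable for every body. In robotics, Colgate and Hogan~\cite{ColHog} showed that a linear system must be passive if it is stable in contact with every passive environment, and nonlinear input-output versions appear in~\cite{KhoSch}. There the destabilizing environment can be chosen from an infinite-dimensional class. A rigid body offers only six parameters, and a uniformly rotating command adds three.

In this paper, we show that these nine parameters detect every departure from a gradient. If the proportional term of a PD law with an isolated zero at the command is not a gradient, then some nearly spherical body, given an arbitrarily slow command, tumbles forever from an open set of initial states (Proposition~\ref{prop:main}). Even almost global convergence is therefore lost. If the scalar $k_R$ of~\cite{Lee} is replaced by a positive definite matrix with three distinct eigenvalues, the same happens for a fixed command (Proposition~\ref{prop:gain}). We also obtain tumbling motions, not necessarily stable, for generic smooth laws with a fixed command, and for controllers with a contracting internal state whose static torque is not a gradient.

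The proof draws on three established ideas. The first is averaging over the fast rotation of a rigid body~\cite{CheAku}. The second is Michel's theorem that a one-form on a real projective space is exact if it integrates to zero over all closed geodesics~\cite{Mic}; we include a proof that allows the jump of $e_R$. The third is that fast rotation can stabilize a linear system with negative trace~\cite{CraDam}. A rigid body supplies such rotations only within two diagonal blocks of the relevant matrix. The main steps are to show that this suffices when the blocks are coupled, and that a torque which is not a gradient couples them at some spin on which it does positive work.

Section~\ref{sec:model} describes the model. The converse results are proved in Section~\ref{sec:main}, and they are applied to common controllers in Section~\ref{sec:ex}.

\section{Attitude Dynamics under Inertia-Free Feedback}\label{sec:model}

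A rigid body with attitude $R\in\SO$, body angular velocity $\Omega\in\R^3$ and inertia matrix $J$ satisfies
\[
J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,
\]
where $\hat xy=x\times y$. Positive definite matrices are understood to be symmetric. The command is $R_d(t)=\exp(t\hat\Omega_d)$ for a constant $\Omega_d\in\R^3$, and the tracking errors are
\[
Q=R_d^TR,\qquad e_\Omega=\Omega-Q^T\Omega_d .
\]
We study the PD law $u=F(Q)-De_\Omega$, where $D$ is a constant positive definite matrix. The closed loop is autonomous:
\begin{equation}\label{eq:cl}
\dot Q=Q\hat e_\Omega,\qquad J\dot\Omega=J\Omega\times\Omega+F(Q)-De_\Omega .
\end{equation}

Let $\Pi\subset\SO$ be the set of half-turns. Each $Q\notin\Pi$ has a unique unit quaternion $q=(q_0,q_v)$ with $q_0>0$. We call $F$ \textit{admissible} if $F(Q)=\tilde F(q)$ for this $q$, where $\tilde F:\Sph^3\to\R^3$ is smooth. Every smooth map on $\SO$ is admissible, and so is the error vector of~\cite{Lee},
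\begin{equation}\label{eq:eR}
e_R=\frac{(Q-Q^T)^\vee}{2\sqrt{1+\tr Q}}=\sgn(q_0)\,q_v ,
\end{equation}
where $\vee$ inverts the hat map. A solution is a locally absolutely continuous curve that satisfies \eqref{eq:cl} almost everywhere. On $\Pi$, we allow $F$ to take any value on the segment between its two one-sided limits. The tumbling motions below cross $\Pi$ transversally, so they do not depend on this convention.

Gradients on $\SO$ are left-trivialized, that is, $\nabla\Psi(Q)\cdot\eta=\frac{d}{ds}\big|_{0}\Psi(Qe^{s\hat\eta})$. We call $F$ \textit{conservative} if $F=-\nabla\Psi$ off $\Pi$ for a Lipschitz function $\Psi:\SO\to\R$. The classical energy argument takes the following form.

\begin{prop}\label{prop:suff}
If $F$ is admissible and conservative, then $e_\Omega\to0$ along every solution of \eqref{eq:cl}, for every positive definite $J$ and every $\Omega_d$.
\end{prop}

\begin{proof}
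Let $w=Q^T\Omega_d=R^T\Omega_d$ and
\[
\mathcal V=\tfrac12\Omega\cdot J\Omega-w\cdot J\Omega+\Psi(Q).
\]
Since $\frac{d}{dt}(RJ\Omega)=Ru$, the first two terms together have derivative $e_\Omega\cdot u$. Also, $\dot\Psi=-F\cdot e_\Omega$ almost everywhere. Indeed, at almost every time spent in $\Pi$ the velocity is tangent to $\Pi$, and the two limits of $F$ have the same tangential part because $\Psi$ is continuous. Hence $\dot{\mathcal V}=-e_\Omega\cdot De_\Omega$. It follows that $\Omega$ and $\dot e_\Omega$ are bounded and that $e_\Omega$ is square integrable. Therefore $e_\Omega\to0$.
\end{proof}

If $F$ is smooth, Barbalat's lemma also gives $F(Q)-w\times Jw\to0$. For slow commands, the attitude error thus ends up near a critical point of $\Psi$.

\section{Necessity of an Error Function on \SO}\label{sec:main}

A \textit{tumbling motion} is a periodic solution of the closed loop along which $e_\Omega$ never vanishes and $Q$ passes through a half-turn in each period. We call it \textit{stable} if it is orbitally exponentially stable. A stable tumbling motion attracts an open set of initial states.

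\subsection{Mean Torques over Steady Spins}

For $a,b\in\Sph^2$, the circle $\{Q\,|\,Qb=a\}$ is traced by a steady spin about the body axis $b$. Let $\av f(a,b)$ be the mean of a function $f$ over this circle. We work on the connected set
\[
\G=\{(a,b)\in\Sph^2\times\Sph^2\,|\,a\neq-b\}.
\]
On $\G$, define
\[
z=\frac{a-(a\cdot b)b}{1+a\cdot b},\qquad c=(1+\|z\|^2)^{-1/2}.
\]
The shortest rotation $Q_0$ taking $b$ to $a$ has quaternion $c(1,b\times z)$. The circle consists of the rotations $Q_0\exp(2\phi\hat b)$ with $|\phi|\le\pi/2$, whose quaternions are
\begin{equation}\label{eq:circle}
q_0=c\cos\phi,\quad q_v=c\{\sin\phi\,(b+z)+\cos\phi\;b\times z\}.
\end{equation}
It meets $\Pi$ once, transversally, at the half-turn about $a+b$.

The mean torques in the command frame and in the body frame are $G=\av{QF}$ and $H=\av F$. They are smooth on $\G$ by \eqref{eq:circle}. Since $a\cdot G=b\cdot H$, we can write
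\[
G=Wa+X,\qquad H=Wb+Y,
\]
with $X\perp a$ and $Y\perp b$. The work done by $F$ in one revolution is $2\pi W$. The substitution $(a,b)\mapsto(-a,-b)$ preserves $X$ and $Y$ and reverses the sign of $W$.

Let $\Hl_l$ be the space of spherical harmonics of degree $l$, with $\Hl_{-1}=0$. Subscripts $a$ and $b$ denote differential operators on the two spheres.

\begin{lem}\label{lem:radon}
For admissible $F$, the following hold on $\G$:
\begin{itemize}
\item[(i)] $\Delta_aG=\Delta_bG$ and $\Delta_aH=\Delta_bH$.
\item[(ii)] $\dv_aX+\dv_bY=-2W$.
\item[(iii)] The harmonic expansion of $W$ has components only in the spaces $\Hl_l\otimes\Hl_{l\pm1}$.
\item[(iv)] $W\equiv0$ if and only if $F$ is conservative.
\end{itemize}
\end{lem}

Part (i) is John's equation~\cite{Joh}, and (iv) is Michel's theorem.

\begin{proof}
All invariant measures are normalized to have mass one. By the Peter--Weyl theorem, $L^2(\SO)$ is the orthogonal sum of the spaces $\mathcal P_l\cong\Hl_l\otimes\Hl_l$ spanned by the functions
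\[
f(Q)=\int_{\Sph^2}\varphi(Qx)\psi(x)\,dx,\qquad \varphi,\psi\in\Hl_l .
\]
Averaging over rotations about $b$ replaces $\psi(x)$ by $\psi(b)P_l(b\cdot x)$, where $P_l$ is the Legendre polynomial. Hence
\begin{equation}\label{eq:funk}
\av f(a,b)=\frac{\varphi(a)\psi(b)}{2l+1}.
\end{equation}
The map $f\mapsto\av f$ is therefore bounded and injective on $L^2$, and its values have components only in the spaces $\Hl_l\otimes\Hl_l$. This gives (i) in the sense of distributions, and so pointwise on $\G$. Multiplication by a coordinate of $b$ maps $\Hl_l$ into $\Hl_{l+1}\oplus\Hl_{l-1}$, so $W=b\cdot H$ satisfies (iii).

For (ii), let $\varphi(a,b)$ be a test function on $\G$. The tangential part of a constant vector $v$ has divergence $-2v\cdot b$ on $\Sph^2$. Thus
\begin{align*}
\iint&(X\cdot\nabla_a\varphi+Y\cdot\nabla_b\varphi)\,da\,db\\
&=\iint F(Q)\cdot\nabla_b[\varphi(Qb,b)]\,db\,dQ\\
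&=2\iint (F(Q)\cdot b)\,\varphi(Qb,b)\,db\,dQ .
\end{align*}
The last expression is $2\iint W\varphi\,da\,db$, which shows (ii).

If $F$ is conservative, its work around each circle is zero. For the converse, note that $\psi\mapsto b\cdot\psi$ maps $\Hl_l^3$ onto $\Hl_{l+1}\oplus\Hl_{l-1}$. To see this, take for $\psi$ the gradient of a homogeneous harmonic function on $\R^3\setminus\{0\}$ of degree $l+1$ or $-l$. By \eqref{eq:funk}, the kernel of $F\mapsto W$ on $\mathcal P_l^3$ then has dimension $(2l+1)^2$ for $l\ge1$, and it is zero for $l=0$. It contains $\nabla\mathcal P_l$, which has the same dimension, so the two coincide.

The part of $W$ of degree $l$ in $a$ comes only from the component of $F$ in $\mathcal P_l^3$. If $W\equiv0$, each component of $F$ is therefore a gradient. By the Poincar\'e inequality, $F=-\nabla\Psi$ weakly for some $\Psi\in H^1(\SO)$. This $\Psi$ is Lipschitz because $F$ is bounded, and it is smooth off $\Pi$. This shows (iv).
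\end{proof}

Next, we find a spin that gains energy and at which the two directions $a$ and $b$ influence each other. Define the linear maps
\[
M=\partial_bX:b^\perp\to a^\perp,\qquad N=\partial_aY:a^\perp\to b^\perp .
\]

\begin{lem}\label{lem:select}
Suppose that $F$ is admissible and not conservative, and that $I$ is an isolated zero of $F$. Then there is a point of $\G$ at which $W>0$, $M\neq0$ and $N\neq0$.
\end{lem}

\begin{proof}
We first note that a smooth function $f$ on $\G$ with $\partial_a\partial_bf=0$ has the form $f_1(a)+f_2(b)$. Since a punctured sphere is connected, $\partial_bf$ does not depend on $a$. It is a closed one-form on $\Sph^2$, hence equal to some $df_2$, and then $f-f_2$ does not depend on $b$.

Suppose that the lemma fails. By the symmetry $(a,b)\mapsto(-a,-b)$, one of $M,N$ vanishes at every point where $W\ne0$.

On an open set where $M=0$, the field $X$ is locally independent of $b$. We have
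\[
\Delta_a(Wa)=(\Delta_aW-2W)a+2\nabla_aW,
\]
whereas $\Delta_bG$ is parallel to $a$. By Lemma~\ref{lem:radon}(i), $-2\nabla_aW$ equals the tangential part of $\Delta_aX$. Hence $\partial_a\partial_bW=0$ on this set. The same argument applied to $H$ works on an open set where $N=0$.

It follows that $\partial_a\partial_bW$ vanishes in the interior of $\{W=0\}$, in the interior of $\{M=0\}$, and on $\{W\ne0,\,M\ne0\}$. The union of these sets is dense, so $W=W_1(a)+W_2(b)$. By Lemma~\ref{lem:radon}(iii),
\[
W=v_1\cdot a+v_2\cdot b
\]
for constant vectors $v_1,v_2$, which are not both zero by (iv). The torque $Q^Tv_1+v_2$ has the same $W$. Applying (iv) to the difference gives
\[
F=-\nabla\Psi+Q^Tv_1+v_2 .
\]

Let $\bar\Psi=\av\Psi$. Differentiating the means of $\Psi(e^{s\hat\eta}Q)$ and $\Psi(Qe^{s\hat\eta})$ at $s=0$, we obtain
\begin{align*}
X&=-a\times\nabla_a\bar\Psi+v_1-(v_1\cdot a)a,\\
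Y&=b\times\nabla_b\bar\Psi+v_2-(v_2\cdot b)b .
\end{align*}
So each of $M=0$ and $N=0$ is equivalent to $\partial_a\partial_b\bar\Psi=0$. Since $\{W\neq0\}$ is dense, $\bar\Psi$ is the sum of a function of $a$ and a function of $b$. By \eqref{eq:funk}, $\Psi$ is constant.

Now $F(I)=0$ gives $F=Q^Tv_1-v_1$. This vanishes at every rotation about $v_1$, which contradicts the assumption that $I$ is an isolated zero.
\end{proof}

\subsection{Averaged Error Dynamics}

For a symmetric matrix $B$, a vector $\nu$ and a small $\epsilon>0$, let
\begin{equation}\label{eq:family}
J=\epsilon^{-1}I+B,\qquad \Omega_d=\epsilon\nu .
\end{equation}
The condition number of $J$ tends to one as $\epsilon\to0$. In particular, its eigenvalues satisfy the triangle inequalities, so $J$ belongs to a physical body.

Define $r=\|\Omega\|$, $b=\Omega/r$ and $a=Qb$. Let $d=b\cdot Db$, and let $x^\perp=x-(x\cdot b)b$. The \textit{averaged system} for $y=(a,b,r)$ is
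\begin{equation}\label{eq:avg}
\begin{aligned}
a'&=X/r-\nu\times a,\\
b'&=Y/r+r\,Bb\times b-(Db)^\perp,\\
r'&=W-rd .
\end{aligned}
\end{equation}

\begin{lem}\label{lem:avg}
Suppose that \eqref{eq:avg} has an equilibrium $(a,b,r)\in\G\times(0,\infty)$ with invertible Jacobian $A$. Then, for all small $\epsilon>0$, the system \eqref{eq:cl}, \eqref{eq:family} has a tumbling motion with $e_\Omega=rb+O(\epsilon)$. This motion is stable if $A$ is Hurwitz.
\end{lem}

\begin{proof}
Let $\tau=B\Omega\times\Omega+F(Q)-D\Omega$. From \eqref{eq:cl} and \eqref{eq:family},
\begin{align*}
\dot\Omega&=\epsilon\tau+O(\epsilon^2),\\
\tfrac{d}{dt}(Q\Omega)&=\epsilon(Q\tau-\nu\times Q\Omega)+O(\epsilon^2).
\end{align*}
With $\tilde F$ in place of $F$, the closed loop is a vector field on $\Sph^3\times\R^3$ that is smooth in the state and in $\epsilon$, including at $\epsilon=0$. For $\epsilon=0$, the variables $y$ are constant, and the solution follows \eqref{eq:circle} with $\dot\phi=r/2$.

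Take $\{Q\in\Pi,\ Q\Omega\ne-\Omega\}$ as a Poincar\'e section. The variables $y$ are coordinates on it, since $Q$ is the half-turn about $a+b$. The return map is obtained by following the smooth vector field across the hemisphere $q_0\ge0$. By transversality, it is smooth in $(y,\epsilon)$.

We have $\av{Qx}=(b\cdot x)a$ for a constant vector $x$. Integrating the two equations above over the unperturbed circle therefore shows that the return map is, in local coordinates,
\[
y\mapsto y+\epsilon\,\Gamma(y,\epsilon),
\]
where $\Gamma$ is smooth and $\Gamma(y,0)$ is $2\pi/r$ times the right side of \eqref{eq:avg}. The implicit function theorem gives a zero of $\Gamma(\cdot,\epsilon)$ within $O(\epsilon)$ of the equilibrium. The multipliers of this fixed point are $1+2\pi\epsilon\lambda/r+o(\epsilon)$, where $\lambda$ runs over the eigenvalues of $A$. If $A$ is Hurwitz, they lie inside the unit circle for small $\epsilon>0$.
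\end{proof}

Any $(a,b)\in\G$ with $W>0$ can be made an equilibrium. We set $r=W/d$ and choose $\nu$ and a symmetric $B$ such that
\begin{equation}\label{eq:equil}
\nu\times a=X/r,\qquad r\,Bb\times b=(Db)^\perp-Y/r .
\end{equation}
Write the Jacobian in blocks $A_{ij}$ according to the splitting $a^\perp\oplus b^\perp\oplus\R$. The fields $\nu\times a$ and $Bb\times b$ are divergence free, and $(Db)^\perp$ has divergence $\tr D-3d$. With Lemma~\ref{lem:radon}(ii), this gives
\begin{equation}\label{eq:blocks}
\begin{gathered}
A_{12}=M/r,\qquad A_{21}=N/r,\qquad A_{33}=-d<0,\\
\tr A_{11}+\tr A_{22}=d-\tr D<0 .
\end{gathered}
\end{equation}

Two kinds of changes preserve \eqref{eq:equil}, and each affects only one block:
\begin{itemize}
\item[(a)] Subtracting $\lambda a$ from $\nu$ adds $\lambda E$ to $A_{11}$, where $E=\hat a$ is the quarter-turn of the plane $a^\perp$.
\item[(b)] Adding to $B$ a symmetric matrix $S$ with $Sb=0$ adds $-r\hat bS$ to $A_{22}$. Every traceless map of $b^\perp$ has this form.
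\end{itemize}

\begin{lem}\label{lem:stab}
Let $A$ be a real matrix with blocks of sizes $2,2,1$. Suppose that $A_{12}\ne0$, $A_{21}\neq0$, $\tr A_{11}+\tr A_{22}<0$ and $A_{33}<0$. Then $A$ can be made Hurwitz by adding a multiple of $E$ to $A_{11}$ and a traceless matrix to $A_{22}$.
\end{lem}

\begin{proof}
Let $Z$ be a real $2\times2$ matrix with $Z^2=-I$. It is traceless. Consider
\[
A+\diag(\delta E,0,0)+\Lambda\diag(E,Z,0),\qquad\Lambda\to\infty .
\]
By first-order perturbation theory for semisimple eigenvalues~\cite[Ch.~II]{Kat}, one eigenvalue tends to $A_{33}$. The others are $i\Lambda+\mu+o(1)$ and their conjugates. Here $\mu$ runs over the two eigenvalues of the compression of the first two terms to the $i$-eigenspace of $\diag(E,Z,0)$. It suffices to choose $Z$ and $\delta$ so that both $\mu$ have negative real part.

The spectral projections of $E$ and $Z$ for the eigenvalue $i$ are $P=\frac12(I-iE)$ and $P'=\frac12(I-iZ)$. Both have rank one. The compression has diagonal entries
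\[
\mu_1=\tr(PA_{11})+i\delta,\qquad \mu_2=\tr(P'A_{22}),
\]
whose real parts are $\frac12\tr A_{11}$ and $\frac12\tr A_{22}$. The product of its off-diagonal entries is
\[
\kappa=\tr(P'C),\qquad C=A_{21}PA_{12}.
\]
Write $\mu_1-\mu_2=\alpha+i\beta$. The number $\alpha$ does not depend on $Z$ or $\delta$, while $\beta$ can be set freely through $\delta$. The eigenvalues are
\begin{equation}\label{eq:mu}
\mu=\tfrac12(\mu_1+\mu_2)\pm\tfrac12\sqrt{(\alpha+i\beta)^2+4\kappa}.
\end{equation}
If $\alpha=0$, fix any $Z$ and let $\beta\to\infty$. Both real parts tend to $\frac14(\tr A_{11}+\tr A_{22})<0$.

Suppose that $\alpha\neq0$. A nonzero real matrix cannot annihilate a left or right eigenvector of $E$, because the real and imaginary parts of such a vector span the plane. So $C$ has rank exactly one, and it is not a multiple of $I$. Since the real nilpotent matrices span the traceless ones, some real nilpotent $Z_0$ has $\tr(Z_0C)\ne0$. Choose a basis and define $Z$ so that
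\[
Z_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad Z=\begin{bmatrix}0&s\\-1/s&0\end{bmatrix}.
\]
Then $\kappa=s\kappa_1+O(1)$ as $|s|\to\infty$, with $\kappa_1\ne0$. For $\beta=-2\,\mathrm{Im}\,\kappa/\alpha$, the radicand in \eqref{eq:mu} is real and equals
\[
\alpha^2-4(\mathrm{Im}\,\kappa)^2/\alpha^2+4\,\mathrm{Re}\,\kappa .
\]
This is negative for large $|s|$ and a suitable sign of $s$. Both values of $\mu$ then have real part $\frac14(\tr A_{11}+\tr A_{22})<0$.
\end{proof}

\subsection{Attitude Tracking}

We can now characterize the PD laws that work for every inertia matrix.

\begin{prop}\label{prop:main}
Let $F$ be admissible with an isolated zero at $I$, and let $D$ be positive definite. The following are equivalent:
\begin{itemize}
\item[(i)] $F$ is conservative, $F=-\nabla\Psi$.
\item[(ii)] For every positive definite $J$ and every $\Omega_d$, all solutions of \eqref{eq:cl} satisfy $e_\Omega\to0$.
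\item[(iii)] There is $\eta>0$ such that, whenever $\lambda_{\max}(J)<(1+\eta)\lambda_{\min}(J)$ and $\|\Omega_d\|<\eta$, a dense set of initial states has solutions with $e_\Omega\to0$.
\end{itemize}
If they fail, there are $B$, $\nu$ and $\Omega_*\neq0$ such that, for all small $\epsilon>0$, the body and command \eqref{eq:family} have a stable tumbling motion with $e_\Omega=\Omega_*+O(\epsilon)$.

If they hold, and if for $\Omega_d=0$ and some $J$ a dense set of initial states has solutions converging to $(I,0)$, then $\Psi(Q)>\Psi(I)$ for all $Q\ne I$. In that case $\Psi-\Psi(I)$ is a configuration error function.
\end{prop}

\begin{proof}
Proposition~\ref{prop:suff} shows that (i) implies (ii), and (ii) implies (iii).

Suppose that (i) fails. Choose $(a,b)$ by Lemma~\ref{lem:select}, and make it an equilibrium of \eqref{eq:avg} by \eqref{eq:equil}. By \eqref{eq:blocks}, the Jacobian satisfies the assumptions of Lemma~\ref{lem:stab}. It can therefore be made Hurwitz by the changes (a) and (b). Lemma~\ref{lem:avg} gives a stable tumbling motion with $\Omega_*=rb$ for all small $\epsilon$. On an open set of initial states, $e_\Omega$ does not tend to zero, so (iii) fails.

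For the last statement, let $\Psi(I)=0$. The energy $\mathcal V=\frac12\Omega\cdot J\Omega+\Psi$ does not increase, so it is nonnegative on a dense set. Hence $\Psi\ge0$. Since $I$ is an isolated critical point, $\Psi>0$ on a small punctured closed ball about $I$. Let $\delta>0$ be the minimum of $\Psi$ on its boundary. If $\Psi$ had another zero $Q_1$, all states near $(Q_1,0)$ would have $\mathcal V<\delta$, and their solutions could never enter the ball. This contradicts the density assumption.
\end{proof}

\subsection{Attitude Stabilization with a Fixed Command}

When $\Omega_d=0$, an equilibrium of \eqref{eq:avg} must satisfy $X=0$, and the change (a) is not available. For the error vector \eqref{eq:eR}, both difficulties can be overcome by computing the mean torques explicitly.

\begin{prop}\label{prop:gain}
Let $K$ and $D$ be positive definite, and suppose that $K$ has three distinct eigenvalues. Consider a fixed command and the control input
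\begin{equation}\label{eq:gain}
u=-Ke_R-D\Omega ,
\end{equation}
where $e_R$ is given by \eqref{eq:eR}. There is a symmetric matrix $B$ such that the body $J=\epsilon^{-1}I+B$ has a stable tumbling motion for all small $\epsilon>0$.
\end{prop}

The linearization at the target is $J\ddot x+D\dot x+\frac12Kx=0$. It is exponentially stable for every $J$, so no local analysis reveals this failure.

\begin{proof}
We first compute the mean torques. Let $m=(Kb)^\perp$, and let $K_\perp$ be the compression of $K$ to $b^\perp$. On $b^\perp$, define the positive definite map $T=K_\perp+(\tr K_\perp)I$. From \eqref{eq:circle},
\[
(Kq_v)^\perp=c\{\sin\phi\,(m+K_\perp z)+\cos\phi\,K_\perp\hat bz\},
\]
and $X=-Q_0\av{\exp(2\phi\hat b)(Kq_v)^\perp}$. The means of $\cos\phi$, $\sin2\phi\sin\phi$ and $\cos2\phi\cos\phi$ over $|\phi|\le\pi/2$ are $\frac2\pi$, $\frac4{3\pi}$ and $\frac2{3\pi}$. Using $K_\perp\hat b+\hat bK_\perp=(\tr K_\perp)\hat b$, we obtain
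\begin{equation}\label{eq:XYW}
\begin{gathered}
X=-\frac{2c}{3\pi}Q_0\hat b\,(2m+Tz),\\
Y=-\frac{2c}{\pi}K_\perp\hat bz,\qquad W=-\frac{2c}\pi\,m\cdot\hat bz .
\end{gathered}
\end{equation}

For each $b$, choose $a$ so that $z=-2T^{-1}m$. Then $X=0$. Let $k_1<k_2<k_3$ be the eigenvalues of $K$, and use a right-handed orthonormal eigenbasis $e_1,e_2,e_3$. Since $T^{-1}=((\tr T)I-T)/\det T$,
\begin{align*}
W&=\frac{4c}{\pi\det T}\det[b,\,Kb,\,K^2b]\\
&=\frac{4c}{\pi\det T}\,b_1b_2b_3\prod_{i<j}(k_j-k_i).
\end{align*}
This is positive for some $b$ arbitrarily close to $e_3$. For such $b$, \eqref{eq:equil} gives an equilibrium with $\nu=0$.

Next, we study its Jacobian. We multiply it by $r$ and use $\delta r/r$ as the last coordinate, which does not affect stability. The resulting matrix, again denoted by $A$, has
\begin{gather*}
A_{11}=\partial_aX,\qquad A_{12}=M,\qquad A_{13}=0,\\
A_{21}=N,\qquad A_{23}=r(Db)^\perp-2Y,\\
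A_{31}=\partial_aW,\qquad A_{33}=-W .
\end{gather*}
The stereographic projection $a\mapsto z$ has derivative $Q_0^T/(2c^2)$ on $a^\perp$. Thus $A_{11}$ is similar to $-\hat bT/(3\pi c)$, and its eigenvalues are $\pm i\omega$ with $\omega=\sqrt{\det T}/(3\pi c)$. In particular $\tr A_{11}=0$, so $\tr A_{22}<0$ by \eqref{eq:blocks}.

Use (b) to add $\Lambda Z$ to $A_{22}$, where $Z^2=-I$, and let $|\Lambda|\to\infty$. Two eigenvalues become large, and their real parts tend to $\frac12\tr A_{22}<0$. The other three tend to the eigenvalues $\pm i\omega$ and $-W$ of
\[
A_s=\begin{bmatrix}A_{11}&0\\A_{31}&A_{33}\end{bmatrix}.
\]
It remains to move the pair $\pm i\omega$ to the left. For bounded $\lambda$, we have $(\lambda I-A_{22}-\Lambda Z)^{-1}=Z/\Lambda+O(\Lambda^{-2})$. Eliminating the middle block therefore replaces $A_s$ by
\[
A_s+\frac1\Lambda\begin{bmatrix}A_{12}\\A_{32}\end{bmatrix}Z\begin{bmatrix}A_{21}&A_{23}\end{bmatrix}+O(\Lambda^{-2}).
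\]
Let $v$ and $\ell$ be right and left eigenvectors of $A_{11}$ for $i\omega$, with $\ell v=1$. Then $v\ell=\frac12(I-iA_{11}/\omega)$. The corresponding eigenvectors of $A_s$ are $(v,\,A_{31}v/(i\omega+W))$ and $(\ell,0)$. The simple eigenvalue $i\omega$ thus moves to
\begin{gather*}
i\omega+\Lambda^{-1}\tr(ZC)+O(\Lambda^{-2}),\\
C=\Big(N+\frac{A_{23}A_{31}}{i\omega+W}\Big)v\ell M .
\end{gather*}

As $b\to e_3$, the quantities $m,z,Y,r$ tend to zero and $\omega$ has a positive limit. Hence $A_{23}\to0$, and $\mathrm{Re}\,C$ tends to the value of $\frac12NM$ at $a=b=e_3$. At that point, $\delta z=\frac12(\delta a-\delta b)$ and $\delta m=(K_\perp-k_3I)\delta b$. From \eqref{eq:XYW},
\begin{gather*}
N=-\tfrac1\pi K_\perp\hat e_3,\\
M=-\tfrac1{3\pi}\hat e_3\{3K_\perp-(k_1+k_2+4k_3)I\}.
\end{gather*}
So $NM$ is diagonal, and its two entries differ by
\[
\frac{2}{3\pi^2}(k_2-k_1)(2k_3-k_1-k_2)\neq0 .
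\]

Fix $b$ with $W>0$ so close to $e_3$ that $\mathrm{Re}\,C$ is not a multiple of $I$. The real matrices with $Z^2=-I$ span the traceless ones, so one of them has $\tr(Z\,\mathrm{Re}\,C)\ne0$. For large $|\Lambda|$ and the appropriate sign of $\Lambda$, all five eigenvalues have negative real part. Lemma~\ref{lem:avg} completes the proof.
\end{proof}

For smooth laws, tumbling under a fixed command is generic, even if the law is prescribed at all errors up to an angle close to $180^\circ$.

\begin{prop}\label{prop:generic}
Let $D$ be positive definite, let $F_0$ be smooth on $\SO$, and let $\mathcal U$ be the set of rotations through at most a given angle $\theta_0<\pi$. Among the smooth $F$ that agree with $F_0$ on $\mathcal U$, there is a $C^\infty$-open and dense set for which \eqref{eq:cl} has a tumbling motion with $\Omega_d=0$ and some $J$ of the form \eqref{eq:family}.
\end{prop}

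\begin{proof}
Fix $b$. Consider the set of $F$ for which $X(\cdot,b)$ has a nondegenerate zero $a\neq-b$ with $W\ne0$. This set is open.

To show that it is dense, take a smooth $\chi\ge0$ on $\SO$ whose zero set is $\mathcal U$. Every circle contains a half-turn, so $\av\chi>0$. Adding $\chi(Q)Q^TV(Qb)$ to $F$ adds $\av\chi V(a)$ to $G(a,b)$. Thus any small smooth change of $G(\cdot,b)$ can be realized. The tangent field $X(\cdot,b)$ on $\Sph^2$ has a zero. Small changes move this zero off $-b$, make it nondegenerate, and make $W\ne0$ there.

For $F$ in this set, we may assume $W>0$ after reversing the signs of $a$ and $b$. Then \eqref{eq:equil} holds with $\nu=0$, and $A_{13}=0$. After adding $\Lambda Z$ to $A_{22}$, with $Z^2=-I$, the Jacobian has determinant $-\Lambda^2d\det A_{11}+O(\Lambda)$. This is nonzero for large $\Lambda$, and Lemma~\ref{lem:avg} applies.
\end{proof}

\subsection{Nonlinear and Dynamic Feedback}

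The necessity of a gradient does not depend on the PD structure. Consider a controller
\begin{equation}\label{eq:dyn}
\dot\xi=g(\xi,Q,e_\Omega),\qquad u=h(\xi,Q,e_\Omega),
\end{equation}
where $\xi\in\R^n$, $n\ge0$, and $g,h$ are smooth. Assume that the internal state is contracting: for some $\gamma>0$ and all arguments,
\begin{equation}\label{eq:contr}
(\xi-\xi')\cdot\{g(\xi,Q,e_\Omega)-g(\xi',Q,e_\Omega)\}\le-\gamma\|\xi-\xi'\|^2 .
\end{equation}
This includes every smooth memoryless feedback of the errors. In suitable coordinates, it also includes stable linear filters and actuator lags. By \eqref{eq:contr}, $g(\cdot,Q,0)$ has a unique zero $\xi_*(Q)$, which is smooth in $Q$. The \textit{static torque} is $F(Q)=h(\xi_*(Q),Q,0)$.

\begin{prop}\label{prop:dyn}
Suppose that \eqref{eq:dyn} satisfies \eqref{eq:contr} and that its static torque is not conservative. Then, for every $\eta>0$, the closed loop has a tumbling motion for some $J$ and $\Omega_d$ with $\lambda_{\max}(J)<(1+\eta)\lambda_{\min}(J)$ and $\|\Omega_d\|<\eta$.
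\end{prop}

\begin{proof}
By Lemma~\ref{lem:radon}(iv), $W$ takes both signs on $\G$. Choose a path $(a(s),b(s))$, $|s|\le1$, in $\G$ with $W<0$ at $s=-1$ and $W>0$ at $s=1$.

When driven by the steady spin $e_\Omega=rb$, the controller has a unique periodic response, by \eqref{eq:contr}. Along it,
\[
\tfrac{d}{dt}\|\xi-\xi_*(Q)\|\le-\gamma\|\xi-\xi_*(Q)\|+O(r),
\]
so $\xi=\xi_*(Q)+O(r)$. Define $X_r,Y_r,W_r$ from the means of $Qu$ and $u$ over this response, in the same way as $X,Y,W$. Then $W_r=W+O(r)$. Fix $r>0$ so small that $W_r$ has opposite signs at the ends of the path.

Now use \eqref{eq:family} and the section of Lemma~\ref{lem:avg}. At $\epsilon=0$, the return map fixes $y$ and is a contraction in $\xi$. By the implicit function theorem, its $\xi$-component has a fixed point that depends smoothly on $(y,\nu,B,\epsilon)$, for $(y,\nu,B)$ in a compact set and small $\epsilon$. With this initial value of $\xi$, the displacement of $y$ is $2\pi\epsilon/r$ times
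\begin{equation}\label{eq:disp}
(X_r/r-\nu\times a,\;\;Y_r/r+rBb\times b,\;\;W_r)+O(\epsilon).
\end{equation}
Here the small displacements of $a$ and $b$ are measured by their projections onto $a^\perp$ and $b^\perp$.

Choose continuous frames of these planes along the path. Choose $\nu$ and $B$ continuously in $(x,s)\in[-1,1]^4\times[-1,1]$ so that the first two entries of the leading term in \eqref{eq:disp} have coordinates $x$. Then \eqref{eq:disp} equals $(x,W_r)+O(\epsilon)$. For small $\epsilon$, each component has opposite signs on the corresponding pair of faces of the cube. By the Poincar\'e--Miranda theorem, it has a zero, which is a tumbling motion. The values of $\nu$ and $B$ are bounded independently of $\epsilon$, so the bounds on $J$ and $\Omega_d$ hold for small $\epsilon$.
\end{proof}

\subsection{Properties}

The tumbling motions occur in lightly damped loops. By rescaling time, \eqref{eq:family} is equivalent to the body $I+\epsilon B$ with damping matrix $\sqrt\epsilon D$ and command rate $\sqrt\epsilon\,\nu$. The results can therefore also be read as statements about bodies of unit size and arbitrary positive damping gains. They do not rule out a law that is not conservative when the inertia is known to lie in a given range and the damping is chosen accordingly. We have not estimated how small $\epsilon$ must be.

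Tumbling is not caused by the absence of feedforward. Suppose that the torque $w\times Jw$ needed to follow the command, with $w=Q^T\Omega_d$, is added to $u$. For a conservative law, $\frac12e_\Omega\cdot Je_\Omega+\Psi$ then has derivative $-e_\Omega\cdot De_\Omega$. Under \eqref{eq:family}, the added torque is $O(\epsilon^2)$ and does not change \eqref{eq:avg}. Proposition~\ref{prop:main} therefore holds for this controller as well.

The slight asymmetry of the body in Proposition~\ref{prop:gain} is essential. If $J$ and $D$ are multiples of $I$, then
\[
\tfrac12\Omega\cdot JK^{-1}\Omega+2-\sqrt{1+\tr Q}
\]
has derivative $-\Omega\cdot K^{-1}D\Omega$ under \eqref{eq:gain}, as in~\cite{WieWei}. With scalar damping, exactly spherical bodies never tumble, although some bodies with condition number arbitrarily close to one do.

\section{Examples}\label{sec:ex}

We apply Proposition~\ref{prop:main} to two common modifications of a geometric controller.

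\textit{(i) Matrix gains.} Let $F=-\chi(q_0)Kq_v$, where $K$ is positive definite and $\chi$ is smooth on $[0,1]$ and positive on $(0,1]$. The choice $\chi=1$ gives \eqref{eq:eR}, and $\chi=2q_0$ gives the error vector $\frac12(Q-Q^T)^\vee$ used in~\cite{MelKum}. The logarithm of $Q$ is also of this form. By \eqref{eq:circle},
\[
W=-c\,\av{\chi(c\cos\phi)\cos\phi}\;Kb\cdot(b\times z).
\]
This vanishes identically if and only if every $b$ is an eigenvector of $K$. Hence, for every positive definite $K$ that is not a multiple of $I$, and every $D$, some body has a stable tumbling motion under an arbitrarily slow command.

\textit{(ii) Limits on each axis.} Let $F_i=-\sigma_i(e_{R,i})$, where each $\sigma_i$ is smooth with $\sigma_i(0)=0$ and $\sigma_i'(0)>0$. Let $E_i$ be the left-invariant vector field $Q\hat e_i$. Since $[E_1,E_2]=E_3$, a conservative torque satisfies $E_1F_2-E_2F_1=F_3$. We have $E_1q_2=-E_2q_1=\frac12q_3$, so this identity reads
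\[
\tfrac12q_3\{\sigma_1'(q_1)+\sigma_2'(q_2)\}=\sigma_3(q_3).
\]
Setting $q_1=q_2=0$ shows that $\sigma_3$ is linear on $(-1,1)$, with slope $\frac12\{\sigma_1'(0)+\sigma_2'(0)\}$. By cyclic symmetry, all three functions are linear with a common slope. Any nonlinear smooth limiter applied to the components of $e_R$ therefore produces stable tumbling for some body and an arbitrarily slow command, even if it is the same on all axes. In contrast, rescaling $e_R$ by a smooth function of $\|e_R\|^2$ keeps the torque conservative.

\section{Conclusion}

We have shown that an admissible PD law with an isolated zero at the command drives the angular velocity error to zero, for all rigid bodies and all uniformly rotating commands, exactly when its proportional term is a gradient. Every other such law has a stable tumbling motion for some nearly spherical body and an arbitrarily slow command.

For a command that is exactly fixed, we have proved stable tumbling for the error vector of~\cite{Lee} with any positive definite gain matrix that has three distinct eigenvalues, and tumbling for generic smooth laws. Whether every law that is not conservative fails for a fixed command remains open. Controllers with integral action or adaptation do not satisfy \eqref{eq:contr}, and they are not covered by these results.

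\end{document}
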